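# Invariant densities of jump diffusions with finite Lévy measures of unbounded support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arapostathis, Caffarelli, Pang and Zheng showed that the invariant densities of a nondegenerate controlled jump diffusion in $\mathbb R^d$, $d\ge2$, are locally Hölder continuous if the Lévy measure is finite, translation invariant and compactly supported. We determine how far the last hypothesis can be relaxed. For drifts of growth $|x|^\gamma$ and a class of diffusion matrices containing the constant ones, we give a condition on the tail of the Lévy measure under which every invariant density is locally in $L^p$, continuous, or Hölder continuous of a given order. If the Lévy measure has a finite first moment, the condition is also necessary: when it fails, some smooth drift of the allowed growth has an invariant density which lacks that regularity on every ball. For drifts of affine growth and square integrable jumps, the densities are Hölder continuous if $d\le3$, continuous if $d=4$, and locally in $L^{d/(d-4)}$ if $d\ge5$. The last two statements are optimal in these scales. We also show that for the drift $-|x|^2x$, the identity diffusion matrix, and jumps along a line with Lévy density $(1+t^2)^{-(1+\theta)/2}$, $\theta>0$, the invariant density is locally bounded if and only if $d<6+3\theta$.

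## 1. Introduction

Ergodic control problems are often posed as linear programs over occupation measures. Their analysis then uses regularity of the invariant densities which holds under every stable stationary Markov control [2]. For nondegenerate diffusions without jumps this regularity is a local matter: a locally Lipschitz diffusion matrix and a locally bounded drift give a Hölder continuous density [6]. With jumps, the density near a point receives mass from the whole space.

Arapostathis, Caffarelli, Pang and Zheng [3] developed the ergodic control theory for jump diffusions whose Lévy measure is finite but possibly singular. They were motivated by many-server networks with service interruptions. In these models the diffusion matrix is constant, the drift has affine growth, and the Lévy measure is carried by a half-line and need not have bounded support [4, Section 3].

Once a stationary Markov control is fixed, a model with translation invariant jumps has the generator
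$$
\mathcal Au(x)=a^{ij}(x)\partial_{ij}u(x)+b^i(x)\partial_iu(x)+\mathcal Iu(x),\qquad
\mathcal Iu(x):=\int_{\mathbb R^d}\bigl(u(x+\xi)-u(x)\bigr)\,\nu(d\xi). \tag{1.1}
$$
Here $d\ge2$ and $\nu$ is a finite measure. The compensator of the jumps is a constant vector, which we include in $b$. We classify the coefficients by a growth exponent $\gamma\in[0,\infty]$.

**Assumption 1.1.** The pair $(a,b)$ belongs to one of the following classes.

- (a) The class $\mathfrak C_\infty$: the matrix $a$ is symmetric, positive definite and locally Lipschitz, and $b$ is Borel measurable and locally bounded.
- (b) The class $\mathfrak C_\gamma$, $0\le\gamma<\infty$: in addition, $K^{-1}I\le a\le KI$ and $|\nabla a(x)|+|b(x)|\le K(1+|x|)^\gamma$ for some $K$.

A probability measure $\mu$ is *infinitesimally invariant* if $\int\mathcal Af\,d\mu=0$ for all $f\in C_c^\infty(\mathbb R^d)$. By [3, Theorem 2.5], in the class $\mathfrak C_\infty$ such a measure has a density $\phi\in L^p_{\rm loc}$ for every $p<\frac d{d-2}$. If $\nu$ has compact support, then $\phi$ is locally Hölder continuous of every order less than one. Remark 2.6 of [3] shows that translation invariance cannot be dropped, but the role of compact support is not examined there. The sequel [4] removes compact support, under further hypotheses, from the regularity theory for the Hamilton–Jacobi–Bellman equation. The equations satisfied by invariant measures of Lévy-type operators are studied in [5, 11]. We know of no earlier work which decides when compact support can be removed for the densities.

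One might expect it to be superfluous, since convolution with $\nu$ preserves every $L^p$ norm. This is false even for a very simple equation.

**Example 1.2.** Let
$$
dX_t=-|X_t|^2X_t\,dt+\sqrt2\,dW_t+e_1\,dL_t, \tag{1.2}
$$
where $L$ is a scalar compound Poisson process with Lévy density $(1+t^2)^{-(1+\theta)/2}$, $\theta>0$. We prove in Theorem 4.1 that the invariant density is locally bounded if and only if $d<6+3\theta$. For Cauchy distributed jumps, this means $d\le8$. If $\theta=7/3$ and $d=13$, the model satisfies all the assumptions of [3, Section 4], including the Foster–Lyapunov hypothesis (H2) for the running cost $|x|^2$. Its invariant density is nevertheless unbounded near every point of a line.

Our main result describes the Lévy measures for which no coefficients in $\mathfrak C_\gamma$ produce such a singularity. Suppose that $\nu$ has a finite first moment. Then all invariant densities in the class $\mathfrak C_\gamma$ are locally bounded if and only if
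$$
\limsup_{|y|\to\infty}\ \int_{|y|^{-\gamma}}^1\frac{\nu(B_t(y))}{t^{d-1}}\,dt<\infty, \tag{1.3}
$$
and in this case they are continuous. They are all locally Hölder continuous of order $s\in(0,1)$ if and only if
$$
\limsup_{|y|\to\infty}\ \sup_{|y|^{-\gamma}<t<1}\frac{\nu(B_t(y))}{t^{d-2+s}}<\infty. \tag{1.4}
$$
Here $|y|^{-\infty}$ means $0$. There is a corresponding criterion for $L^p_{\rm loc}$, and the first moment is used only for necessity.

The scale $|y|^{-\gamma}$ has a simple meaning. A drift of size $|y|^\gamma$ can hold a fixed fraction of the mass within that distance of the point $-y$. Jumps from there reproduce, near the origin, the part of $\nu$ near $y$ at that resolution.

Several ingredients are classical. The relations between regularity and potentials in Section 2 are versions, for our equation, of known facts about elliptic equations with measure data [1, 9, 10]. Iterating the equation a finite number of times is the method of [3, Theorem 2.5]. Our counterexamples combine the convexity of the set of ergodic occupation measures [2, Lemma 3.2.3] with Baire's theorem.

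The paper is organized as follows. Section 2 relates the local regularity of $\mu$ to the measure $\nu*\mu$. Section 3 proves that the tail condition is sufficient and necessary, and derives the optimal moment conditions. Section 4 treats Example 1.2.

### 1.1. Notation

We write $B_t(x)$ for an open ball, $B_t=B_t(0)$, $\langle x\rangle=(1+|x|^2)^{1/2}$, and $\boldsymbol\nu=\nu(\mathbb R^d)$. The mass of a measure $\tau$ is $|\tau|$. Measures are identified with their densities when these exist. The uniform probability density on $B_\rho$ is $\chi_\rho$. The letters $c$ and $C$ denote positive constants which may change from line to line.

We use the truncated Newtonian kernel
$$
\Gamma(x):=\int_{|x|\wedge1}^1t^{1-d}\,dt,\qquad\text{so that}\qquad \Gamma*\tau(x)=\int_0^1\tau(B_t(x))\,t^{1-d}\,dt .
$$
Since $\Gamma\in L^1\cap L^{d/(d-1)}$, Young's inequality shows that the $d$-fold convolution $\Gamma^{*d}$ is bounded.

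## 2. Local estimates for infinitesimal invariant measures

Throughout this section, $(a,b)\in\mathfrak C_\infty$, the measure $\mu$ is infinitesimally invariant, and $\sigma:=\nu*\mu$. We place the Lebesgue and Hölder spaces on one scale.

**Definition 2.1.** Let $s\in[2-d,1)$. Put $p=d/|s|$ if $s<0$, and $p=\infty$ if $s\ge0$. For a ball $B$, let $\mathscr X^s(B)=L^p(B)$ if $s\le0$, and $\mathscr X^s(B)=C^{0,s}(\bar B)$ if $s>0$. For a nondecreasing function $F\ge0$ and $\rho\in[0,1)$, set
$$
N_\rho F:=\begin{cases}\displaystyle\int_\rho^1F(t)\,t^{1-d}\,dt,&s\le0,\\[8pt]
\displaystyle\sup_{\rho<t<1}F(t)\,t^{2-d-s},&s>0,\end{cases}
$$
and let $N_\rho F=0$ for $\rho\ge1$. For a measure $\tau$, define $\mathcal N_\rho\tau(x):=N_\rho F$ with $F(t)=\tau(B_t(x))$.

The function $\mathcal N_\rho\tau$ is lower semicontinuous, so its supremum and essential supremum over an open set agree. For $s\le0$ we have $\mathcal N_0\tau=\Gamma*\tau$.

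### 2.1. A mean value inequality

Fix a radial probability density $\eta\in C_c^\infty(B_1)$ which is positive on $\bar B_{3/4}$. Let $S(x)=(\operatorname{tr}a(x))^{1/2}a(x)^{-1/2}$, and define
$$
\eta_{x,t}(y):=\frac{\det S(x)}{t^d}\,\eta\Bigl(\frac{S(x)(y-x)}t\Bigr),\qquad
m(x,t):=\int\eta_{x,t}\,d\mu,\qquad M(x,t):=\frac{\mu(B_t(x))}{t^d}.
$$
Since $S\ge I$, the probability density $\eta_{x,t}$ is supported in $B_t(x)$. If $K^{-1}I\le a(x)\le KI$, then
$$
c\,M(x,ct)\le m(x,t)\le C\,M(x,t), \tag{2.1}
$$
with $c\in(0,1)$ and $C$ depending only on $d$ and $K$.

**Lemma 2.2.** *Let $\ell\in(0,1]$, and suppose that $K^{-1}I\le a\le KI$ and $|\nabla a|+|b|\le K/\ell$ on $B_\ell(x)$. Then, for $0<t\le\ell$,*
$$
c\,\frac{\sigma(B_{ct}(x))}{t^{d-1}}-\frac C\ell M(x,t)\;\le\;-\partial_tm(x,t)\;\le\; C\,\frac{\sigma(B_t(x))}{t^{d-1}}+\frac C\ell M(x,t), \tag{2.2}
$$
$$
M(x,t)\le C\bigl(M(x,\ell)+\Gamma*\sigma(x)\bigr). \tag{2.3}
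$$
*The constants depend only on $d$, $K$ and $\boldsymbol\nu$.*

*Proof.* Let $\psi\in C_c^\infty(B_1)$ be the radial function with $\nabla\psi(z)=-z\,\eta(z)$. It is nonnegative, it is positive on $\bar B_{1/2}$, and $\Delta\psi=-d\,\eta-z\cdot\nabla\eta$. Put $f(y)=\psi(S(x)(y-x)/t)$. Since $S(x)a(x)S(x)=(\operatorname{tr}a(x))I$, differentiation gives
$$
\partial_tm(x,t)=\frac{\det S(x)}{\operatorname{tr}a(x)}\;t^{1-d}\int a^{ij}(x)\,\partial_{ij}f\,d\mu .
$$
The identity $\int\mathcal Af\,d\mu=0$ can be written as
$$
\int a^{ij}(x)\,\partial_{ij}f\,d\mu=-\int f\,d\sigma+\int\Bigl[\bigl(a^{ij}(x)-a^{ij}\bigr)\partial_{ij}f-b\cdot\nabla f+\boldsymbol\nu f\Bigr]d\mu .
$$
The expression in brackets vanishes outside $B_t(x)$ and is at most $C/(t\ell)$ in absolute value. Also $c\,\mathbf 1_{B_{ct}(x)}\le f\le C\,\mathbf 1_{B_t(x)}$. This proves (2.2).

Let $c$ be as in (2.1). For $t<c\ell$, integrate the upper bound in (2.2) over $[t/c,\ell]$ and use (2.1). This gives
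$$
M(x,t)\le C\bigl(M(x,\ell)+\Gamma*\sigma(x)\bigr)+\frac C\ell\int_t^\ell M(x,r)\,dr .
$$
The same inequality is trivial for $c\ell\le t\le\ell$. Gronwall's lemma now yields (2.3). ∎

On any bounded set the lemma applies with $\ell=1$ and a suitable $K$. Thus $M(\cdot,t)=|B_1|\,\mu*\chi_t$ is dominated, uniformly in $t$, by a locally integrable function. It follows that $\mu$ has a density $\phi$. At each of its Lebesgue points $x$, and for each $\ell$ as in the lemma,
$$
\phi(x)\le C\bigl(M(x,\ell)+\Gamma*\sigma(x)\bigr). \tag{2.4}
$$

### 2.2. Regularity in terms of the incoming jumps

**Theorem 2.3.** *The following hold.*

- *(a) If $\mathcal N_0\sigma\in L^p_{\rm loc}$, then $\phi\in\mathscr X^s_{\rm loc}$.*
- *(b) If on each ball $\sigma$ is dominated by a locally finite measure $\tau$ for which $\Gamma*\tau$ is finite and continuous, then $\phi$ is continuous.*
- *(c) For $x_0\in\mathbb R^d$ and $\epsilon\in(0,1]$,*
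$$
\|\mathcal N_0\sigma\|_{L^p(B_\epsilon(x_0))}\le C\bigl(1+\|\phi\|_{\mathscr X^s(B_{2\epsilon}(x_0))}\bigr).
$$
*The constant depends only on $d,s,\epsilon,\boldsymbol\nu$ and on bounds for $a$, $a^{-1}$, $\nabla a$ and $b$ on $B_{2\epsilon}(x_0)$.*

*Proof.* (a) For $s\le0$ this follows from (2.4). Let $s>0$, and work on a fixed bounded set with $\ell=1$. Since $\Gamma*\sigma\le s^{-1}\mathcal N_0\sigma$, the function $M$ is bounded by (2.3). Then (2.2) gives $|\partial_tm|\le Ct^{s-1}$. Hence the continuous functions $m(\cdot,t)$ converge uniformly to a version of $\phi$, and $|\phi-m(\cdot,t)|\le Ct^s$.

Let $\omega(t)$ be the oscillation of $\phi$ on $B_t(x_0)$, and let $x,x'\in B_h(x_0)$ with $h\le t/2\le1/2$. The probability densities $\eta_{x,t/2}$ and $\eta_{x',t/2}$ are supported in $B_t(x_0)$. They differ by at most $Cht^{-d-1}$, because $S$ is locally Lipschitz. Integrating their difference against $\phi-\phi(x_0)$, we obtain
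$$
\omega(h)\le C_1\frac ht\,\omega(t)+C_1t^s .
$$
Choose $\delta\in(0,\frac12]$ with $C_1\delta\le\delta^s/2$. The numbers $\omega_n=\delta^{-ns}\omega(\delta^n)$ satisfy $\omega_{n+1}\le\frac12\omega_n+C_1\delta^{-s}$. They are therefore bounded, locally uniformly in $x_0$, which proves (a).

(b) For $\delta>0$ the function $x\mapsto\int_\delta^1\tau(B_t(x))\,t^{1-d}dt$ is continuous, and it increases to $\Gamma*\tau$ as $\delta\downarrow0$. By Dini's theorem, $\int_0^\delta\sigma(B_t(x))\,t^{1-d}dt\to0$ locally uniformly. By (2.2) and (2.3), the functions $m(\cdot,t)$ converge locally uniformly as $t\downarrow0$.

(c) Apply (2.2) with $\ell=\epsilon$. For $x\in B_\epsilon(x_0)$ and $0<r<r'\le\epsilon$ we get
$$
c\int_r^{r'}\frac{\sigma(B_{ct}(x))}{t^{d-1}}\,dt\le m(x,r)-m(x,r')+C\int_r^{r'}M(x,t)\,dt .
$$
If $s\le0$, take $r'=\epsilon$. Use (2.1) and the bound $\|M(\cdot,t)\|_{L^p(B_\epsilon(x_0))}\le C\|\phi\|_{L^p(B_{2\epsilon}(x_0))}$, and let $r\downarrow0$.

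If $s>0$, take $r'=2r$. The right-hand side is at most $Cr^s\|\phi\|_{\mathscr X^s(B_{2\epsilon}(x_0))}$, and the left-hand side is at least a constant times $r^{2-d}\sigma(B_{cr}(x))$.

In both cases this controls the radii $t\le c\epsilon/2$ in $\mathcal N_0\sigma$. The remaining radii contribute at most $C\boldsymbol\nu$. ∎

## 3. The tail condition

Let $\ell(y):=\langle y\rangle^{-\gamma}$ if $\gamma<\infty$, and $\ell(y):=0$ if $\gamma=\infty$. For a measure $\tau$, put
$$
[\tau]_\rho(y):=\|\mathcal N_\rho\tau\|_{L^p(B_1(y))}.
$$
We consider the hypothesis
$$
\limsup_{|y|\to\infty}\ [\nu]_{\ell(y)}(y)<\infty. \tag{$\mathrm T_{\gamma,s}$}
$$

The quantity $[\tau]_\rho(y)$ is monotone in $\tau$ and depends only on the restriction of $\tau$ to $B_2(y)$. By Minkowski's inequality it is subadditive under mixtures of measures. In particular,
$$
[\tau*\tau']_\rho(y)\le\int[\tau]_\rho(y-\xi)\,\tau'(d\xi). \tag{3.1}
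$$

**Lemma 3.1.** *Let $\tau$ be a finite measure, $\rho\in(0,1]$ and $\kappa\ge1$. The following hold with $C=C(d,s,\kappa)$.*

- *(a) $\mathcal N_\rho\tau\le C(\mathcal N_{\rho'}\tau+|\tau|)$ whenever $\rho'\le\kappa\rho$.*
- *(b) $\mathcal N_0(\tau*\chi_{\kappa\rho})\le C(\mathcal N_\rho\tau+|\tau|)$.*
- *(c) If $\pi$ is a probability measure with $\pi(B_\rho(w))\ge\frac12$, then $\mathcal N_\rho\tau(x-w)\le C(\mathcal N_0(\tau*\pi)(x)+|\tau|)$.*

*Proof.* If $F$ is nondecreasing and $0\le F\le|\tau|$, a change of variable gives
$$
N_\rho\bigl(F(\kappa\,\cdot)\bigr)\le C\bigl(N_{\kappa\rho}F+|\tau|\bigr). \tag{3.2}
$$
Part (a) follows because $F\le F(\kappa\,\cdot)$. Part (c) follows because $\tau(B_t(x-w))\le2(\tau*\pi)(B_{2t}(x))$ for $t\ge\rho$.

For (b), let $G(t)=\tau(B_{2\kappa t}(x))$. The mass $(\tau*\chi_{\kappa\rho})(B_t(x))$ is at most $G(t)$ for $t>\rho$, and at most $(t/\rho)^dG(\rho)$ for $t\le\rho$. The radii $t\le\rho$ thus contribute at most $\rho^{2-d-s^+}G(\rho)$, where $s^+=\max(s,0)$. By monotonicity of $G$, this is at most $C(N_\rho G+|\tau|)$. Now apply (3.2). ∎

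By part (a), hypothesis $(\mathrm T_{\gamma,s})$ is equivalent to (1.3) for $s=0$, and to (1.4) for $s>0$. It always holds if $\gamma=0$ or if $\nu$ has compact support.

### 3.1. Sufficiency

**Theorem 3.2.** *Let $\gamma\in[0,\infty]$ and $s\in[2-d,1)$, and assume $(\mathrm T_{\gamma,s})$. If $(a,b)\in\mathfrak C_\gamma$, then the density of every infinitesimally invariant measure belongs to $\mathscr X^s_{\rm loc}$. If $s=0$, the density is continuous.*

*Proof.* **Case 1: $\gamma<\infty$.** Let $\kappa=2^\gamma$, so that $\kappa^{-1}\le\ell(x)/\ell(y)\le\kappa$ for $|x-y|\le1$. Lemma 2.2 applies at every $x$ with $\ell=\ell(x)$ and one value of $K$. By (2.4),
$$
\phi\le C(g+\Gamma*\sigma)\quad\text{a.e. on }\mathbb R^d,\qquad g(x):=\int\chi_{\kappa\ell(y)}(x-y)\,\mu(dy).
$$
Convolving with $\nu$ gives $\sigma\le C(\nu*g+\nu*\Gamma*\sigma)$. We apply this inequality $d$ times. The remainder $(\nu*\Gamma)^{*d}*\sigma$ is a bounded function, so
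$$
\sigma\le C\Bigl(1+\int\sigma_y\,\mu(dy)\Bigr),\qquad
\sigma_y:=\sum_{k=1}^d\bigl(\Gamma^{*(k-1)}*\nu^{*k}*\chi_{\kappa\ell(y)}\bigr)(\,\cdot-y). \tag{3.3}
$$
We claim that, for each $R$,
$$
\sup_{y\in\mathbb R^d}\ \sup_{|x|\le R}\ [\sigma_y]_0(x)<\infty. \tag{3.4}
$$
By (3.1) and Lemma 3.1(b), it suffices to bound $[\nu^{*k}]_{\ell(y)}(x-y)$ for $k\le d$ and $|x|\le R+d$. This is immediate for $y$ in a bounded set, where $\ell(y)$ is bounded below.

Let $|y|$ be large. Every point of $B_2(x-y)$ then has norm at least $|y|/2$. If such a point is a sum of $k\le d$ vectors, one of them has norm at least $|y|/(2d)$. Let $\nu_y$ be the restriction of $\nu$ to $\{|\xi|\ge|y|/(2d)\}$. Then $\nu^{*k}\le k\,\nu^{*(k-1)}*\nu_y$ on $B_2(x-y)$, and (3.1) gives
$$
[\nu^{*k}]_{\ell(y)}(x-y)\le C\sup_w\,[\nu_y]_{\ell(y)}(w)\le C\sup_{|w|\ge|y|/(4d)}[\nu]_{\ell(y)}(w).
$$
In the last supremum $\ell(w)\le(4d)^\gamma\ell(y)$. It is therefore bounded, by Lemma 3.1(a) and $(\mathrm T_{\gamma,s})$. This proves (3.4).

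By (3.3) and (3.4) we have $\mathcal N_0\sigma\in L^p_{\rm loc}$, and Theorem 2.3(a) applies. If $s=0$, the functions $\Gamma*\sigma_y$ are continuous and, by (3.4), locally bounded uniformly in $y$. By dominated convergence the majorant in (3.3) satisfies the hypothesis of Theorem 2.3(b).

**Case 2: $\gamma=\infty$.** Write $\nu=\nu'+\nu''$, where $\nu'$ is the restriction of $\nu$ to a ball so large that $[\nu'']_0$ is bounded on $\mathbb R^d$. By (2.4), on each ball,
$$
\sigma\le\nu''*\phi+C(1+\nu'*\Gamma*\sigma),
$$
with $C$ depending on the ball. Since $\nu'*\Gamma$ has compact support, we can again apply this $d$ times. On each ball we obtain
$$
\sigma\le C(1+\nu''*g),\qquad g:=\sum_{k=0}^{d-1}(\nu'*\Gamma)^{*k}*\phi\in L^1(\mathbb R^d).
$$
By (3.1), $[\nu''*g]_0$ is bounded. If $s=0$, then $(\Gamma*\nu'')*g$ is the convolution of a bounded function with an integrable one, and so is continuous. Theorem 2.3 completes the proof. ∎

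### 3.2. Necessity

In this subsection we assume that
$$
\mathsf m:=\int|\xi|\,\nu(d\xi)<\infty .
$$
We take $a=I$ and write $\mathcal A_b$ for the operator (1.1). It corresponds to the equation
$$
dX_t=b(X_t)\,dt+\sqrt2\,dW_t+dL_t, \tag{3.5}
$$
where $L$ is compound Poisson with Lévy measure $\nu$. If $b$ is continuous and $f\in C_c^\infty$, then $\mathcal A_bf$ is continuous and vanishes at infinity. We set
$$
K:=16(d+\mathsf m),\qquad b_0(x):=-K\,x/\langle x\rangle .
$$

**Lemma 3.3.** *Let $b$ be smooth and bounded, with bounded derivatives of all orders.*

- *(a) Every infinitesimally invariant $\mu$ has a smooth, strictly positive density.*
- *(b) For such $\mu$, we have $\int\mathcal A_bu\,d\mu=0$ whenever $u$ is smooth with bounded first and second derivatives.*
- *(c) If $b=b_0$ outside a compact set, an infinitesimally invariant measure exists.*

*Proof.* (a) In the sense of distributions,
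$$
(1-\Delta)\mu=-\operatorname{div}(b\mu)+\nu*\mu+(1-\boldsymbol\nu)\mu .
$$
A finite measure belongs to the Sobolev space $H^{-d}(\mathbb R^d)$. Multiplication by $b$ and convolution with $\nu$ preserve every $H^k(\mathbb R^d)$. Thus $\mu\in H^k$ implies $\mu\in H^{k+1}$, and $\phi$ is smooth. It satisfies $\Delta\phi-b\cdot\nabla\phi-(\operatorname{div}b+\boldsymbol\nu)\phi\le0$, so it is positive by the strong maximum principle.

(b) Let $\zeta\in C_c^\infty$ equal $1$ near the origin. The functions $u_n=u\,\zeta(\cdot/n)$ have uniformly bounded first and second derivatives. Since $\mathsf m<\infty$, the functions $\mathcal A_bu_n$ are uniformly bounded and converge pointwise to $\mathcal A_bu$.

(c) We have $\mathcal A_b\langle x\rangle\le C\,\mathbf 1_B-1$ for some closed ball $B$. By Itô's formula, the mean empirical measures of (3.5) on $[0,T]$ give $B$ mass at least $1/C-o(1)$ as $T\to\infty$. Their integrals of $\mathcal A_bf$, $f\in C_c^\infty$, tend to zero. Any vague limit point is thus nonzero and, once normalized, infinitesimally invariant. ∎

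Let $\mathfrak D$ be the set of pairs $(b,\mu)$ such that

- $b$ is smooth and equals $b_0$ outside a compact set;
- $|b(x)|\le K\langle x\rangle^\gamma$ for all $x$ (this is omitted if $\gamma=\infty$);
- $\mu$ is infinitesimally invariant for $\mathcal A_b$.

By Lemma 3.3(c), $\mathfrak D$ is nonempty. It is also closed under mixing. Indeed, if $(b,\mu),(b',\mu')\in\mathfrak D$ and $\delta\in(0,1)$, then Lemma 3.3(a) shows that
$$
\Bigl(\frac{(1-\delta)\phi\,b+\delta\phi'\,b'}{(1-\delta)\phi+\delta\phi'},\ (1-\delta)\mu+\delta\mu'\Bigr)\in\mathfrak D. \tag{3.6}
$$

The next lemma places half of the mass in a small, distant ball without changing the drift near the origin.

**Lemma 3.4.** *Let $(b,\mu)\in\mathfrak D$ and $R>0$. Let $|w_j|\to\infty$, and let $\rho_j\in(0,1]$ satisfy $\rho_j\ge\sup_{B_2(w_j)}\ell$. For all large $j$ there is $(b_j,\mu_j)\in\mathfrak D$ with $b_j=b$ on $B_R$ and $\mu_j(B_{\rho_j}(w_j))\ge\frac12$.*

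*Proof.* Write $w=w_j$ and $\rho=\rho_j$, and assume that $|w|>R+3$. Let $V_r(x)=(r^2+|x-w|^2)^{1/2}$. Choose a smooth function $\lambda$ with $K\le\lambda\le K/\rho$, equal to $K/\rho$ on $B_1(w)$ and to $K$ outside $B_2(w)$. The field $\tilde b=-\lambda\nabla V_\rho$ satisfies the growth bound in the definition of $\mathfrak D$. For $r\in\{\rho,1\}$,
$$
\tilde b\cdot\nabla V_r\le-\tfrac12\lambda\,\mathbf 1_{\{|x-w|\ge r\}} .
$$
Choose $R'>|w|+2$ such that $b_0\cdot\nabla V_r\le-K/2$ outside $B_{R'}$ for both values of $r$. Let $\zeta,\zeta'\in C_c^\infty$ take values in $[0,1]$, with $\zeta=1$ on $B_R$, $\zeta=0$ outside $B_{R+1}$, and $\zeta'=1$ on $B_{R'}$. We take $\zeta$ independent of $j$. Put
$$
b_j:=\zeta b+(\zeta'-\zeta)\tilde b+(1-\zeta')b_0 ,
$$
and let $\mu_j$ be given by Lemma 3.3(c). Then $(b_j,\mu_j)\in\mathfrak D$.

Let $C_0=K+\sup_{B_{R+1}}|b|$. Since $\Delta V_r\le d/r$ and $\mathcal IV_r\le\mathsf m$, we have
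$$
\mathcal A_{b_j}V_r\le\frac K{16r}+C_0\mathbf 1_{B_{R+1}}-\frac\lambda2\,\mathbf 1_{\{|x-w|\ge r\}} .
$$
Integrate with respect to $\mu_j$, using Lemma 3.3(b). The choice $r=1$ bounds $\mu_j(B_1(w)^c)$, and the choice $r=\rho$ bounds $\mu_j(B_1(w)\setminus B_\rho(w))$. Each is at most $\frac18+\frac{2C_0}K\mu_j(B_{R+1})$. It therefore suffices to show that $\mu_j(B_{R+1})\to0$.

Suppose not. Along a subsequence, $w_j/|w_j|\to e$ and $\mu_j$ converges vaguely to a nonzero measure. The drifts converge locally uniformly to $b_\infty=\zeta b+(1-\zeta)Ke$. Hence the normalized limit $\mu_\infty$ is infinitesimally invariant for $\mathcal A_{b_\infty}$.

Let $u(x)=h(e\cdot x)$, where $h$ is smooth and convex, $h=0$ on $(-\infty,R+1]$, and $h'=1$ on $[R+2,\infty)$. By convexity,
$$
\mathcal A_{b_\infty}u(x)\ge(K-\mathsf m)\,h'(e\cdot x).
$$
Lemma 3.3(a) then gives $\int\mathcal A_{b_\infty}u\,d\mu_\infty>0$, which contradicts Lemma 3.3(b). ∎

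**Theorem 3.5.** *Let $\nu$ have a finite first moment, and let $\gamma\in(0,\infty]$. Let $\mathcal S\subset[2-d,1)$ be a countable set of indices $s$ for which $(\mathrm T_{\gamma,s})$ fails. There is a smooth $b$ with $(I,b)\in\mathfrak C_\gamma$ such that (3.5) does not explode and has a unique invariant probability measure, whose density does not belong to $\mathscr X^s(B)$ for any $s\in\mathcal S$ and any ball $B$.*

*Proof.* Give $C^\infty(\mathbb R^d;\mathbb R^d)$ the topology of locally uniform convergence of all derivatives, and give the probability measures the weak topology. The closure $\overline{\mathfrak D}$ of $\mathfrak D$ in the product is completely metrizable. The growth bound and infinitesimal invariance both pass to the closure.

Fix $s\in\mathcal S$, $x_0\in\mathbb R^d$, $\epsilon\in(0,1]$ and $n\in\mathbb N$, and let
$$
\mathcal F:=\bigl\{(b,\mu)\in\overline{\mathfrak D}:\ \|\phi\|_{\mathscr X^s(B_{2\epsilon}(x_0))}\le n\bigr\}.
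$$
This set is closed, by weak-$*$ compactness if $s\le0$ and by the Arzelà–Ascoli theorem if $s>0$. We show that its interior is empty.

Otherwise the interior contains some $(b,\mu)\in\mathfrak D$. We can then find $\delta\in(0,1)$ and a ball $B_R\supset B_{2\epsilon}(x_0)$ with the following property: whenever $(b',\mu')\in\mathfrak D$ and $b'=b$ on $B_R$, the mixture (3.6) lies in $\mathcal F$. For every such pair,
$$
\|\phi'\|_{\mathscr X^s(B_{2\epsilon}(x_0))}\le2n/\delta .
$$
By Theorem 2.3(c), the norms $\|\mathcal N_0(\nu*\mu')\|_{L^p(B_\epsilon(x_0))}$ are bounded uniformly over these pairs. We apply this to the pairs of Lemma 3.4 and use Lemma 3.1(c). For all sequences $w_j,\rho_j$ as in Lemma 3.4, we obtain
$$
\limsup_{j\to\infty}\ \|\mathcal N_{\rho_j}\nu\|_{L^p(B_\epsilon(x_0-w_j))}<\infty. \tag{3.7}
$$

On the other hand, there are $y_j$ with $|y_j|\to\infty$ and $[\nu]_{\ell(y_j)}(y_j)\to\infty$. Cover $B_1(y_j)$ by a fixed number of balls of radius $\epsilon$. This gives points $y_j'$ with $|y_j'-y_j|\le1$ and
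$$
\|\mathcal N_{\ell(y_j)}\nu\|_{L^p(B_\epsilon(y_j'))}\to\infty .
$$
Put $w_j=x_0-y_j'$. If $\gamma<\infty$, let $\rho_j=\sup_{B_2(w_j)}\ell$. Then $\rho_j\le C\ell(y_j)$, and Lemma 3.1(a) contradicts (3.7). If $\gamma=\infty$, monotone convergence gives $\rho_j>0$ so small that (3.7) fails. Thus $\mathcal F$ is nowhere dense.

Next, let $\mathcal U_n$ be the set of pairs in $\overline{\mathfrak D}$ such that $|b|<2K$ on $\bar B_{2R}\setminus B_R$ for some $R\ge n$. It is open and contains $\mathfrak D$. By Baire's theorem, some $(b,\mu)$ lies in every $\mathcal U_n$ and in none of the sets $\mathcal F$ with $x_0$ and $\epsilon$ rational. Its density has the required property.

It remains to identify $\mu$. Let $\zeta\in C_c^\infty(B_2)$ take values in $[0,1]$ and equal $1$ on $B_1$. For the radii supplied by the sets $\mathcal U_n$ we have $|\mathcal A_b(\zeta(\cdot/R))|\le C/R$. By Dynkin's formula, a solution of (3.5) started in $B_R$ leaves $B_{2R}$ before time $t$ with probability at most $Ct/R$. Hence there is no explosion, and the martingale problem for $\mathcal A_b$ on $C_c^\infty$ is well posed.

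Echeverría's theorem ([7], [8, Theorem 4.9.17]) states that, for such an operator with values in $C_0(\mathbb R^d)$, an infinitesimally invariant probability measure is invariant. Finally, the process is a nondegenerate diffusion up to its first jump. It is therefore irreducible with respect to Lebesgue measure, and its invariant probability measure is unique. ∎

### 3.3. Optimal hypotheses

Theorems 3.2 and 3.5 give the characterization announced in the introduction.

**Corollary 3.6.** *Let $\nu$ have a finite first moment, $\gamma\in[0,\infty]$ and $s\in[2-d,1)$. The densities of all infinitesimally invariant measures, for all $(a,b)\in\mathfrak C_\gamma$, belong to $\mathscr X^s_{\rm loc}$ if and only if $(\mathrm T_{\gamma,s})$ holds.*

Without a growth condition, [3, Theorem 2.5] cannot be improved for the Lévy measures that motivated it, however light their tails.

**Corollary 3.7.** *Let $d\ge3$, and let $\nu$ have a finite first moment.*

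- *(a) If $\nu$ is carried by a line, all invariant densities in the class $\mathfrak C_\infty$ are locally bounded if and only if $\nu$ has compact support.*
- *(b) If the atoms of $\nu$ form an unbounded set, then for some smooth drift the invariant density of (3.5) is not in $L^{d/(d-2)}(B)$ for any ball $B$.*

*Proof.* In (a), the differentiation theorem on the line gives $\liminf_{t\downarrow0}\nu(B_t(y))/t>0$ for $\nu$-almost every $y$. At these points $\Gamma*\nu(y)=\infty$. Thus $(\mathrm T_{\infty,0})$ fails exactly when the support is unbounded. In (b), hypothesis $(\mathrm T_{\infty,2-d})$ fails because $\Gamma\notin L^{d/(d-2)}$. ∎

Under polynomial growth, each moment of $\nu$ raises the regularity index by exactly $1/\gamma$.

**Corollary 3.8.** *Let $0<\gamma<\infty$, $\theta\ge1$, and $s_*:=2-d+\theta/\gamma$.*

- *(a) If $\int|\xi|^\theta\,\nu(d\xi)<\infty$ and $(a,b)\in\mathfrak C_\gamma$, every invariant density belongs to $\mathscr X^s_{\rm loc}$ for all $s\in[2-d,1)$ with $s\le s_*$. It is continuous if $s_*\ge0$.*
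- *(b) If $s_*<1$, there are such a measure $\nu$, carried by a half-line, and a smooth $b$ with $(I,b)\in\mathfrak C_\gamma$, for which the invariant density of (3.5) is not in $\mathscr X^s(B)$ for any $s\in(s_*,1)$ and any ball $B$.*

*Proof.* The spaces $\mathscr X^s(B)$ decrease with $s$, so it suffices to consider $s>2-d$. For $0<\rho\le\frac12$, direct computation gives $\|\mathcal N_\rho\delta_0\|_{L^p}\asymp\rho^{2-d-s}$. Therefore
$$
c\,\rho^{2-d-s}\,\nu(\{y\})\le[\nu]_\rho(y)\le C\rho^{2-d-s}\,\nu(B_2(y)).
$$
In (a) we have $\nu(B_2(y))\le C\langle y\rangle^{-\theta}$, so $(\mathrm T_{\gamma,s})$ holds for $s\le s_*$.

For (b), take $\nu=\sum_{j\ge1}j^{-2}2^{-j\theta}\delta_{2^je_1}$. The lower bound shows that $(\mathrm T_{\gamma,s})$ fails for every $s>s_*$. Apply Theorem 3.5 with $\mathcal S=\mathbb Q\cap(s_*,1)$. ∎

For affine growth and square integrable jumps, that is, for $\gamma=1$ and $\theta=2$, we obtain the following.

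| Dimension | Every invariant density is | Some invariant density is |
|---|---|---|
| $d=2,3$ | locally Hölder of every order less than $1$ | |
| $d=4$ | continuous | Hölder continuous on no ball |
| $d\ge5$ | in $L^{d/(d-4)}_{\rm loc}$ | in $L^q(B)$ for no $q>\frac d{d-4}$ and no ball $B$ |

**Remark 3.9.** The examples in the table occur within one very regular control system. The controlled drift $b(x,z)=\langle x\rangle z$, $|z|\le K$, is globally Lipschitz in $x$ and satisfies the assumptions of [3, Section 4.2]. The drift of Theorem 3.5 corresponds to the smooth, stable Markov control $v(x)=b(x)/\langle x\rangle$.

## 4. A jump diffusion with cubic drift

The drifts of Theorem 3.5 are adapted to $\nu$. In (1.2) the concentration comes instead from a fixed polynomial drift. After a long jump, the flow compresses the law into a thin tube around the $x_1$-axis, and a second jump brings this tube back.

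**Theorem 4.1.** *Let $d\ge2$ and $\theta>0$. Equation (1.2) does not explode and has a unique invariant probability measure $\mu$. If $d<6+3\theta$, its density is locally bounded. If $d\ge6+3\theta$, its density is essentially unbounded on every ball which meets the $x_1$-axis.*

The proof occupies the rest of this section.

### 4.1. Foster–Lyapunov inequalities

Write $x=(x_1,x')$, $r=|x'|$, and $r_\epsilon=(r^2+\epsilon^2)^{1/2}$. Let $\alpha\ge0$, and let either $\beta\in[0,\theta)$ or $\beta=-1-\theta$. For $V=\langle x\rangle^\beta r_\epsilon^{-\alpha}$ we claim that
$$
\mathcal AV\le\bigl(C+(\alpha-\beta)\langle x\rangle^2-\alpha(d-3-\alpha)\,r_\epsilon^{-2}\bigr)V, \tag{4.1}
$$
with $C$ independent of $\epsilon\in(0,1)$.

Indeed, $\Delta r_\epsilon^{-\alpha}\le-\alpha(d-3-\alpha)r_\epsilon^{-\alpha-2}$, and the other terms of $\Delta V$ are at most $CV$. The drift term is
$$
|x|^2\Bigl(\alpha\frac{r^2}{r_\epsilon^2}-\beta\frac{|x|^2}{\langle x\rangle^2}\Bigr)V\le\bigl(C+(\alpha-\beta)\langle x\rangle^2\bigr)V .
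$$
The jumps do not change $r_\epsilon$, and
$$
\int_{\mathbb R}\langle x+te_1\rangle^\beta\langle t\rangle^{-1-\theta}\,dt\le C\langle x\rangle^\beta .
$$
For $\beta\in[0,\theta)$ this follows from $\langle x+te_1\rangle\le2\langle x\rangle\langle t\rangle$. For $\beta=-1-\theta$ it follows by splitting the integral at $|t|=|x|/2$.

With $\alpha=0$ and $0<\beta<\theta$, (4.1) gives $\mathcal AV\le C-cV$ for an inf-compact function $V$. Hence there is no explosion and an invariant probability measure $\mu$ exists [12]. By irreducibility it is unique and charges every ball. By uniqueness it is invariant under orthogonal transformations of $x'$.

We use the following standard comparison.

**Lemma 4.2.** *Let $V\ge0$ be of class $C^2$, with $\mathcal IV$ locally bounded. If $\mathcal AV\le g-f$ with $f,g\ge0$, then $\int f\,d\mu\le\int g\,d\mu$.*

*Proof.* Itô's formula and localization give $\mathbb E_x\int_0^Tf(X_t)\,dt\le V(x)+\mathbb E_x\int_0^Tg(X_t)\,dt$. Therefore, for each $N$,
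$$
\frac1T\,\mathbb E_x\int_0^T(f\wedge N)(X_t)\,dt\le\Bigl(\frac{V(x)}T\wedge N\Bigr)+\frac1T\,\mathbb E_x\int_0^Tg(X_t)\,dt .
$$
Integrate with respect to $\mu$, let $T\to\infty$, and then let $N\to\infty$. ∎

### 4.2. Reduction to a singular moment

Since $\nu(B_t(y))\le Ct\langle y\rangle^{-1-\theta}$ for $t\le1$, condition (1.3) holds with $\gamma=3$ when $d\le3$. Theorem 3.2 settles these dimensions. From now on $d\ge4$, and
$$
J:=\int\langle x\rangle^{-1-\theta}\,r^{3-d}\,\mu(dx).
$$

**Lemma 4.3.** *If $J<\infty$, then $\phi$ is locally bounded. If $J=\infty$, then $\phi$ is essentially unbounded near every point of the $x_1$-axis.*

*Proof.* On each bounded set, the density of $\sigma=\nu*\mu$ at $z=(z_1,z')$ is comparable to
$$
\Sigma(z'):=\int_{\mathbb R}\langle(t,z')\rangle^{-1-\theta}\phi(t,z')\,dt .
$$
The function $\Sigma$ is radial and integrable on $\mathbb R^{d-1}$, and $J=\int|z'|^{3-d}\Sigma(z')\,dz'$. Also $\int_{\mathbb R}\Gamma(t,z')\,dt\le C|z'|^{3-d}$, with a matching lower bound for $|z'|\le\frac14$.

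By Newton's theorem in $\mathbb R^{d-1}$, the mean of $|x'-z'|^{3-d}$ over the sphere $|z'|=t$ is at most $t^{3-d}$. Thus $\Gamma*\sigma\le CJ$ on each bounded set. If $J=\infty$, the lower bound gives $\Gamma*\sigma=\infty$ on the axis. Since $\Gamma*\sigma$ is lower semicontinuous, parts (a) and (c) of Theorem 2.3 with $s=0$ give the two assertions. ∎

### 4.3. The critical dimension

Theorem 4.1 follows from Lemma 4.3 and the next two lemmas.

**Lemma 4.4.** *If $4\le d<6+3\theta$, then $J<\infty$.*

*Proof.* Let $0<\alpha<\theta\wedge(d-3)$, and take $\beta\in(\alpha,\theta)$ in (4.1). The function $V$ is bounded, uniformly in $\epsilon$, on each sublevel set of $\langle x\rangle^2+r_\epsilon^{-2}$. Hence $\mathcal AV\le C-c(\langle x\rangle^2+r_\epsilon^{-2})V$. Applying Lemma 4.2 and letting $\epsilon\downarrow0$, we obtain
$$
\int\bigl(\langle x\rangle^2+r^{-2}\bigr)\langle x\rangle^\alpha r^{-\alpha}\,d\mu<\infty,\qquad 0<\alpha<\theta\wedge(d-3). \tag{4.2}
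$$
If $d<5+\theta$, we can choose $\alpha\ge d-5$ here, and then $J<\infty$.

Suppose that $5+\theta\le d<6+3\theta$. Choose $\alpha\in(0,\theta)$ with $2\alpha\ge d-6-\theta$, and note that $\alpha<d-5$. Apply (4.1) to $U=\langle x\rangle^{-1-\theta}r_\epsilon^{5-d}$. This gives
$$
\mathcal AU\le C\langle x\rangle^2U\,\mathbf 1_{\{\langle x\rangle r_\epsilon\ge c\}}-c\,r_\epsilon^{-2}U .
$$
On the set $\{\langle x\rangle r_\epsilon\ge c\}$ we have $r_\epsilon^{5-d}\le Cr^{-\alpha}\langle x\rangle^{d-5-\alpha}$. Therefore, on this set,
$$
\langle x\rangle^2U\le C\langle x\rangle^{2+(d-6-\theta-\alpha)}r^{-\alpha}\le C\langle x\rangle^{2+\alpha}r^{-\alpha}.
$$
The last function is integrable by (4.2). By Lemma 4.2, $\int r_\epsilon^{-2}U\,d\mu$ is bounded uniformly in $\epsilon$. This integral increases to $J$ as $\epsilon\downarrow0$. ∎

**Lemma 4.5.** *If $d\ge6+3\theta$, then $J=\infty$.*

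*Proof.* Let $Q_n=\{n\le x_1\le2n,\ r\le2\sqrt{d+2}/n\}$. We show that, for large $n$,
$$
\mu(Q_n)\ge c\,n^{-2-2\theta}. \tag{4.3}
$$
This suffices. Each $Q_n$ then contributes at least $c\,n^{d-6-3\theta}\ge c$ to $J$, and the sets $Q_{4^j}$ are disjoint.

Let $\mathcal L=\Delta-|x|^2x\cdot\nabla$ and $A=(d+2)(3+\boldsymbol\nu)$, and assume that $n^2\ge A$. On $\{x_1\ge n\}$ define
$$
h:=\frac{n^4r^2}{x_1^2},\qquad w:=1-h+\frac{d\,n^4}{x_1^4}+\frac A{x_1^2}.
$$
Then $w\le d+2$, and $h\le d+2$ wherever $w\ge0$. Since $h$ is homogeneous of degree zero,
$$
\mathcal Lh=\Delta h=\frac{2(d-1)n^4+6h}{x_1^2}.
$$
Moreover, $\mathcal Lx_1^{-k}\ge kx_1^{2-k}$ for $k>0$. Consequently, wherever $w\ge0$,
$$
\mathcal Lw\ge2A-6(d+2)\ge\boldsymbol\nu\,w .
$$
By convexity, the $C^2$ function $w_+^3$ satisfies $(\mathcal L-\boldsymbol\nu)w_+^3\ge0$ on $\{x_1\ge n\}$.

Let $\zeta\colon\mathbb R\to[0,1]$ be smooth, with $\zeta=0$ on $(-\infty,1]$ and $\zeta=1$ on $[2,\infty)$. Put $u=\zeta(x_1/n)\,w_+^3$, extended by zero. The terms of $\mathcal Lu$ which contain derivatives of $\zeta$ are supported in $Q_n$. On $Q_n$ we have $|x|^2\le Cn^2$ and $|\partial_1w|\le C/n$. Thus
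$$
(\mathcal L-\boldsymbol\nu)u\ge-Cn^2\,\mathbf 1_{Q_n}.
$$
If $x\in B_1$ and $t\ge3n^2$, then $h(x+te_1)\le\frac14$, so $u(x+te_1)\ge\frac18$. These values of $t$ have Lévy measure at least $c\,n^{-2\theta}$. Since $u\ge0$, it follows that
$$
\mathcal Au\ge c\,n^{-2\theta}\,\mathbf 1_{B_1}-Cn^2\,\mathbf 1_{Q_n}.
$$
Lemma 4.2, applied to $V=\sup u-u$, gives $Cn^2\mu(Q_n)\ge c\,n^{-2\theta}\mu(B_1)$. This proves (4.3). ∎

## 5. Concluding remarks

Hypothesis $(\mathrm T_{\gamma,s})$ describes the worst coefficients in a growth class, and a particular drift may do better. For the Lévy measure of Example 1.2 and $d\ge4$, condition (1.3) with $\gamma=3$ holds only when $d\le(10+\theta)/3$. The cubic drift itself gives a locally bounded density for all $d<6+3\theta$.

The first moment in Theorem 3.5 lets us stabilize the process with a bounded drift. Theorem 3.2 does not need it, and we have not proved necessity for heavier tails. Our results concern invariant densities only. We make no claim about the compact support hypothesis for the Poisson equation in [3, Theorem 3.7].
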